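# On the Existence of Most General Solutions under Dependency Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parametric constraints in linear real arithmetic with if-then-else terms, where each unknown may depend only on a prescribed set of parameters, its *scope*. All substitutions must respect scopes. We determine the families of scopes for which every solvable problem has a most general solution. For conjunctions of linear inequalities these are exactly the β-acyclic families. For the single inequality $x_1+\dots+x_n\ge0$ they are the α-acyclic ones. In the cyclic cases our counterexamples have no general solution even if arbitrarily nested uninterpreted function symbols are allowed. With disequalities, or for conditional solutions, the families are exactly the chains. Solvability of a conjunction of inequalities is decidable in polynomial time for all scopes, but the existence of a conditional solution is undecidable for two unknowns and six parameters.

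## 1 Introduction

Let $\phi(\bar x,\bar y)$ be a constraint with unknowns $\bar x$ and parameters $\bar y$. Sofronie-Stokkermans [21] shows that, in linear real arithmetic and similar theories, any particular solution $\bar t$ yields the most general solution

$$\sigma(x_i)=\mathsf{if}\ \phi(\bar x,\bar y)\ \mathsf{then}\ x_i\ \mathsf{else}\ t_i. \tag{1}$$

The same paper considers, for one unknown, whether some solution avoids given parameters. Here we combine the two topics and ask:

*When do most general solutions exist if different unknowns may depend on different parameters?*

Consider $x_1\le x_2$, where $x_1$ may depend only on $y_1$ and $x_2$ only on $y_2$. Construction (1) is not available, since neither unknown has the information needed to test $\phi$. There is still a most general solution, namely

$$x_1=p-|z_1|,\qquad x_2=p+|z_2|,$$

where $z_i$ may depend on $y_i$ and $p$ on no parameter. Now consider

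$$x_{12}+x_{23}+x_{13}\ge 0, \tag{2}$$

where $x_{ij}$ may depend only on $y_i$ and $y_j$. We will see that no finite expressions in arbitrary functions describe the solutions of (2).

Call the family of scopes of the unknowns the *pattern* of a problem. Our results, all for linear real arithmetic with if-then-else terms, are the following.

- Every solvable conjunction of linear inequalities with scopes in a family $\mathcal H$ has a most general solution if and only if $\mathcal H$ is β-acyclic. The inequality $\sum_i x_i\ge 0$ has one if and only if its pattern is α-acyclic (Corollary 10). Solvable systems of linear equations always have one (Theorem 2).
- If its pattern is not α-acyclic, $\sum_i x_i\ge0$ has no general solution even in a second-order sense, in which uninterpreted functions may be applied to arbitrary terms (Theorem 9).
- If disequalities are admitted, or if we ask for reproductive or conditional solutions, the corresponding condition is that $\mathcal H$ is a chain (Theorem 11).
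- Solvability of a conjunction of inequalities is decidable in polynomial time (Theorem 2). The existence of a conditional solution in the sense of [21] is undecidable, already for non-strict inequalities in two unknowns and six parameters (Theorem 12).

Construction (1) goes back to Löwenheim and, for discriminator varieties, to Burris [8]. Chains of scopes correspond to the linear constant restrictions of Baader and Schulz [2]. Arbitrary scopes correspond to Henkin quantifiers [14], and variables carrying permission sets appear in [11].

Our positive results combine (1) with a splitting rule, an arithmetic version of Rabe's fork extension for dependency quantified Boolean formulae [20, 22]. Elimination along β-acyclic hypergraphs is known from propositional satisfiability [18]. The decomposition in Theorem 4 is familiar from sparse positivity certificates [13], and is dual to the local-to-global theorems for measures and databases [23, 3, 1].

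These works concern refutations, certificates or consistency, and not a description of all solutions. In particular, the failure of one decomposition on a cyclic pattern does not exclude a different general solution. Excluding all of them is the main step of this paper. Related questions for Boolean circuits are studied in [4].

*The paper is organized as follows.* Section 2 collects the known results we use. Section 3 defines solutions with restricted dependencies and treats solvability. Section 4 constructs most general solutions for acyclic patterns, and Section 5 proves impossibility for cyclic ones. Section 6 deals with chains and conditional solutions. Section 7 concludes.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$.

### 2.1 Linear arithmetic with if-then-else

*Terms* are built from rational constants, addition, rational multiples and if-then-else with quantifier-free conditions. They denote piecewise affine functions with finitely many pieces and rational coefficients. We write $\models\phi$ if the universal closure of $\phi$ holds in $\mathbb R$. An *inequality* has the form $\ell\ge0$ or $\ell>0$ with $\ell$ affine.

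We use three standard facts (cf. [15, 21]).

- Quantifiers can be eliminated effectively.
- For every $\phi(\bar x,\bar w)$ one can compute terms $\bar t(\bar w)$ with $\models\exists\bar x\,\phi\to\phi(\bar t,\bar w)$. In particular, every definable function is given by a term.
- For a fixed formula $\vartheta(u,\bar w)$, the number of boundary points of $\{u\mid\vartheta(u,\bar c)\}$ is bounded independently of $\bar c$.

### 2.2 Acyclic hypergraphs

A family $\mathcal H$ of subsets of $[m]$ is *α-acyclic* if it can be listed as $S_1,\dots,S_n$ so that for each $i>1$ there is $\rho(i)<i$ with

$$S_i\cap(S_1\cup\dots\cup S_{i-1})\subseteq S_{\rho(i)}. \tag{3}$$

It is *β-acyclic* if all its subfamilies are α-acyclic. Chains and families of intervals are β-acyclic. We use the following characterizations [3, 5, 6].

**(H1)** $\mathcal H$ is not α-acyclic iff, for some $W\subseteq[m]$ with $|W|\ge3$, the maximal sets among the $S\cap W$ ($S\in\mathcal H$) are either all $(|W|-1)$-subsets of $W$ or the edges of a cycle with vertex set $W$.

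**(H2)** $\mathcal H$ is β-acyclic iff $[m]$ can be listed as $k_1,\dots,k_m$ so that, for each $j$, the sets $S\setminus\{k_1,\dots,k_{j-1}\}$ with $k_j\in S\in\mathcal H$ form a chain.

An intersection of members of a finite chain belongs to the chain. So by (H2), closing a β-acyclic family under intersections preserves β-acyclicity.

### 2.3 A Ramsey theorem

Let $r\ge2$. An *$r$-graph* is a finite, linearly ordered set of vertices with a set of $r$-element edges. It is *simplex-free* if there are no $r+1$ vertices all of whose $r$-subsets are edges. Copies are always induced and order-preserving. We use a case of the Nešetřil–Rödl theorem [17].

**(NR)** For all simplex-free $r$-graphs $A,B$ and every $k$, there is a simplex-free $r$-graph $G$ with the following property. For every $k$-colouring of the copies of $A$ in $G$, there is a copy of $B$ in $G$ in which all copies of $A$ have the same colour.

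## 3 Solutions with restricted dependencies

Fix parameters $y_1,\dots,y_m$. Each variable $z$ has a *scope* $S(z)\subseteq[m]$, and there are infinitely many variables of each scope. Put $S(y_k)=\{k\}$. Variables and parameters are called *symbols*. The scope of a term or formula is the union of the scopes of its symbols.

**Definition 1.** A *substitution* fixes the parameters and maps each variable $z$ to a term whose scope is contained in $S(z)$. A *problem* is a quantifier-free formula $\phi(\bar x,\bar y)$ with a tuple $\bar x$ of variables, its *unknowns*.

- A *solution* is a substitution $\sigma$ with $\models\sigma(\phi)$. It is *ground* if $\sigma(\bar x)$ contains no variables.
- It is *most general* if for every solution $\mu$ there is a substitution $\delta$ with $\models\delta(\sigma(\bar x))\approx\mu(\bar x)$.
- It is *reproductive* if one can always take $\delta=\mu$.

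Substitutions are closed under composition, so the instances of a most general solution are exactly the solutions. Replacing variables by $0$ turns any solution into a ground one.

**Definition 2** (cf. [21]). Let $\psi(\bar y)$ be a quantifier-free equivalent of $\exists\bar x\,\phi$. A *conditional solution* of $\phi$ is a solution of $\psi\to\phi$. It is *most general* if for every conditional solution $\mu$ there is $\delta$ with $\models\psi\to\delta(\sigma(\bar x))\approx\mu(\bar x)$.

*Remark 1.* Two solutions $\sigma,\tau$ are both instances of the solution $x\mapsto\mathsf{if}\ z\ge0\ \mathsf{then}\ \sigma(x)\ \mathsf{else}\ \tau(x)$, where $z$ is a fresh variable of empty scope. A minimal complete set of solutions therefore has at most one element. So a solvable problem without a most general solution has unification type zero, as in filtering unification [12].

Construction (1) remains available locally.

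**Lemma 1.** *Let $\phi=\phi_0\wedge\phi_1$ have unknowns $\bar x,\bar u$. Suppose that all $x_i$ have scope $S$, that they do not occur in $\phi_0$, and that $S(\phi_1)\subseteq S$. Let $\psi_1$ be a quantifier-free equivalent of $\exists\bar x\,\phi_1$ in the remaining symbols of $\phi_1$. Then $\phi$ is solvable iff $\phi'=\phi_0\wedge\psi_1$, with unknowns $\bar u$, is solvable. If $\phi'$ has a most general solution, so does $\phi$. The same holds for reproductive solutions without new variables.*

*Proof.* Every solution of $\phi$ solves $\phi'$. Choose terms $\bar t$ in the remaining symbols of $\phi_1$ with $\models\psi_1\to\phi_1[\bar t/\bar x]$, and put $\lambda(x_i)=\mathsf{if}\ \phi_1\ \mathsf{then}\ x_i\ \mathsf{else}\ t_i$. This respects scopes, and $\models\psi_1\to\lambda(\phi_1)$.

Let $\tau$ solve $\phi'$. After renaming, we may assume that $\tau$ fixes $\bar x$ and that $\bar x$ does not occur in $\tau(\bar u)$. Then $\sigma=\tau\circ\lambda$ solves $\phi$.

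Suppose that $\tau$ is most general and that $\mu$ solves $\phi$. Choose $\delta$ with $\models\delta\tau(\bar u)\approx\mu(\bar u)$, and set $\delta(\bar x)=\mu(\bar x)$. The condition in $\delta\sigma(x_i)$ is equivalent to $\mu(\phi_1)$, which is valid. Hence $\models\delta\sigma(x_i)\approx\mu(x_i)$. In the reproductive case no renaming is needed and $\delta=\mu$ works. □

**Theorem 2.** *For arbitrary scopes:*

*(i) solvability of a conjunction of inequalities is decidable in polynomial time;*

*(ii) every solvable conjunction of linear equations has a most general solution.*

*Proof.* (i) Write the problem as $A\bar x+B\bar y+c\trianglerighteq0$, where $\trianglerighteq$ is $\ge$ or $>$ in each row. Consider the following linear conditions on rational vectors $a$ and $u_k^\pm$ ($k\in[m]$):

$$Aa+c\trianglerighteq0,\qquad Au_k^\pm\pm Be_k\ge0,\qquad (u_k^\pm)_i=0\ \text{ if }k\notin S(x_i).$$

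They can be tested by linear programming. If they hold, a solution is

$$\bar x=a+\sum_k\big(\max(y_k,0)\,u_k^++\max(-y_k,0)\,u_k^-\big).$$

Conversely, let $f(\bar y)$ be a ground solution. Take $a=f(0)$, and let $u_k^\pm$ be the slope of $s\mapsto f(\pm se_k)$ for large $s$. Dividing the constraints by $s$ and letting $s\to\infty$ gives the required inequalities.

(ii) Let $f$ be a ground solution of $A\bar x+B\bar y+c\approx0$. For $T\subseteq[m]$, choose a rational basis $(v_{T,j})_j$ of

$$V_T=\{v\in\ker A\mid v_i=0\text{ whenever }T\not\subseteq S(x_i)\}.$$

With fresh variables $z_{T,j}$ of scope $T$, the substitution $\sigma(\bar x)=f+\sum_{T,j}z_{T,j}v_{T,j}$ is a solution.

Given a solution $\mu$, put $g=\mu(\bar x)-f$. For a set $I$ of symbols of $g$, let $g|_I$ result from setting all other symbols to $0$. By Möbius inversion,

$$g=\sum_Jg_J,\qquad\text{where}\quad g_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}g|_I.$$

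The tuple $g_J$ involves only symbols in $J$ and takes values in $\ker A$. Its $i$-th entry vanishes if some symbol of $J$ does not occur in $g_i$. So $g_J$ takes values in $V_{S(J)}$. Let $\delta(z_{T,j})$ be the $j$-th coordinate of $\sum_{S(J)=T}g_J$ in the chosen basis. Then $\models\delta\sigma(\bar x)\approx\mu(\bar x)$. □

Solutions that are affine in the positive and negative parts of the parameters, as in (i), are used in robust optimization [9].

## 4 Most general solutions for acyclic patterns

### 4.1 One inequality

**Lemma 3.** *Let $\models g_1+g_2\ge0$. Let $p$ be the infimum of $g_1$ over all values of the symbols that do not occur in $g_2$. Then $p$ is given by a term in the common symbols of $g_1$ and $g_2$, so its scope is contained in $S(g_1)\cap S(g_2)$. Moreover, $\models g_1-p\ge0$ and $\models g_2+p\ge0$.*

*Proof.* Fix the common symbols. Every value of $-g_2$ is a lower bound for all values of $g_1$. So $p$ is finite and both inequalities hold. It is definable, hence given by a term. □

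**Theorem 4.** *Suppose that the scopes $S_i=S(x_i)$ satisfy (3). Take fresh variables $z_i$ of scope $S_i$ and $p_i$ of scope $S_i\cap S_{\rho(i)}$ for $i>1$, and put $p_1=0$. Then*

$$\sigma(x_i)=|z_i|+p_i-\sum_{j:\rho(j)=i}p_j$$

*is a most general solution of $x_1+\dots+x_n\ge0$.*

*Proof.* We have $\sum_i\sigma(x_i)=\sum_i|z_i|\ge0$. Let $\mu$ be a solution. We define $\delta(p_i)$ for $i=n,\dots,2$, maintaining before step $i$ that

$$\models\ \sum_{j\le i}\mu(x_j)+\sum_{j>i,\ \rho(j)\le i}\delta(p_j)\ge0.$$

In this sum, $g_i=\mu(x_i)+\sum_{\rho(j)=i}\delta(p_j)$ has scope within $S_i$, and the rest has scope within $S_1\cup\dots\cup S_{i-1}$. By Lemma 3 and (3), there is a term $\delta(p_i)\le g_i$ with scope within $S_i\cap S_{\rho(i)}$ that can replace $g_i$ in the sum. This gives the invariant for $i-1$. At the end it says $g_1\ge0$.

Set $\delta(z_i)=g_i-\delta(p_i)$, which is nonnegative. Then $\models\delta\sigma(x_i)\approx\mu(x_i)$. □

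### 4.2 Conjunctions of inequalities

When a strict inequality is split into two parts, we must record which part is strict. For this we use unknowns called *flags*. A flag $b$ occurs only in the atom $b\ge0$, which we also write as $b$.

**Definition 3.** Let $\ell$ be an affine expression without flags, and let $C$ be $\top$ or a possibly empty disjunction of flags and negated flags. The *flagged inequality* $[\ell;C]$ is the formula $\ell\ge0\wedge(\ell>0\vee C)$.

Thus $\ell\ge0$ is $[\ell;\top]$ and $\ell>0$ is $[\ell;\bot]$.

**Lemma 5.** *If $\phi$ is a conjunction of flagged inequalities and $x$ is an unknown, then $\exists x\,\phi$ is equivalent to a conjunction of flagged inequalities in the remaining symbols.*

*Proof.* Keep the conjuncts without $x$.

If $x$ is not a flag, scale the others to the forms $[x-l;C]$ and $[u-x;D]$. For fixed values of the remaining symbols these are half-lines. They have a common point iff every lower bound is compatible with every upper bound. Compatibility of a pair is $[u-l;C]\wedge[u-l;D]$.

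If $x$ is a flag, replace tautological disjunctions by $\top$. The conjuncts still containing $x$ have the forms $[\ell;C\vee x]$ and $[\ell';D\vee\neg x]$. A suitable value of $x$ exists iff all $\ell$ and $\ell'$ are nonnegative and either all $[\ell;C]$ or all $[\ell';D]$ hold. Given nonnegativity, this says that $[\ell+\ell';C\vee D]$ holds for every pair. □

**Lemma 6.** *Let $\phi=\phi_0\wedge[\ell_1+\ell_2;C_1\vee C_2]$, and suppose that*

$$(S(\ell_1)\cup S(C_1))\cap(S(\ell_2)\cup S(C_2))\subseteq T.$$

*Take a new unknown $p$ and a new flag $b$, both of scope $T$, and put*

$$\phi^+=\phi_0\wedge[\ell_1-p;\,C_1\vee b]\wedge[\ell_2+p;\,C_2\vee\neg b].$$

*On the unknowns of $\phi$, the solutions of $\phi$ are exactly the restrictions of the solutions of $\phi^+$. Hence a most general solution of $\phi^+$ restricts to one of $\phi$.*

*Proof.* Adding the two new conjuncts shows that $\phi^+$ implies $\phi$: if $\ell_1+\ell_2=0$, then both are tight, so $C_1\vee C_2$ holds.

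Conversely, let $\mu$ solve $\phi$, and put $g_i=\mu(\ell_i)$. Let $\bar w$ be the symbols that occur both in $g_1,\mu(C_1)$ and in $g_2,\mu(C_2)$. Their scopes lie in $T$. Let $\bar v_1$ be the other symbols of $g_1,\mu(C_1)$. Extend $\mu$ by terms in $\bar w$ such that

$$\mu(p)=\inf_{\bar v_1}g_1,\qquad \mu(b)\ge0\iff\exists\bar v_1\,\big(g_1\approx\mu(p)\wedge\neg\mu(C_1)\big).$$

As in Lemma 3, the infimum is finite, $g_1-\mu(p)\ge0$ and $g_2+\mu(p)\ge0$. The first new conjunct holds by the choice of $\mu(b)$.

For the second, suppose that $g_2+\mu(p)=0$ and $\mu(b)\ge0$. Choose $\bar v_1$ witnessing the latter. This does not affect $g_2$ or $\mu(C_2)$. Now $g_1+g_2=0$ and $\mu(C_1)$ fails, so $\mu(C_2)$ holds. □

**Theorem 7.** *Every solvable conjunction of inequalities with a β-acyclic pattern has a most general solution, and one can be computed.*

*Proof.* By Section 2.2, we may assume that the scopes lie in a β-acyclic family $\mathcal H$ that is closed under intersections. We prove the statement for conjunctions $\phi$ of flagged inequalities, by induction on $|\mathcal H|$. If $\mathcal H$ is empty, there are no unknowns and nothing to prove.

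Otherwise, list the maximal members of $\mathcal H$ as $S_1,\dots,S_n$ so that (3) holds, and put $S=S_n$. We first bring $\phi$ into the form $\phi_0\wedge\phi_1$, where $S(\phi_1)\subseteq S$ and $\phi_0$ contains no unknown of scope $S$.

*Case $n=1$.* No unknown may depend on a parameter $y_k$ with $k\notin S$. Since $\phi$ is solvable, such a parameter has coefficient zero in every conjunct. Take $\phi_1=\phi$.

*Case $n>1$.* Put $T=S\cap S_{\rho(n)}$. Then $T\in\mathcal H$ and $T\subsetneq S$. Every $S'\in\mathcal H$ with $S'\not\subseteq S$ lies in some $S_i$ with $i<n$, so $S\cap S'\subseteq T$.

Write each conjunct as $[\ell_1+\ell_2;C_1\vee C_2]$, where $\ell_1$ and $C_1$ collect the symbols with scope within $S$. Each other symbol is either a parameter $y_k$ with $k\notin S$ or an unknown whose scope meets $S$ within $T$. So Lemma 6 applies to each conjunct in turn. Let $\phi_1$ consist of the first halves and $\phi_0$ of the second halves.

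In both cases, eliminate the unknowns of scope $S$ from $\phi_1$ by Lemma 5. This leaves a solvable conjunction of flagged inequalities with scopes in $\mathcal H\setminus\{S\}$. That family is β-acyclic, and it is closed under intersections because $S$ is maximal. The induction hypothesis and Lemmas 1 and 6 give a most general solution. All steps are effective. □

*Example 1.* Let $S(x_i)=\{i\}$ and $\phi=(x_1<x_2)$. Splitting introduces $p$ and $b$ of empty scope. They require $x_1<p\le x_2$ or $x_1\le p<x_2$, according to the flag. Each unknown is then obtained from (1), applied to its own half of the constraint. ■

## 5 Cyclic patterns and second-order general solutions

A variable of scope $T$ stands for an arbitrary function applied to the fixed tuple $(y_k)_{k\in T}$. One might hope to do better by applying arbitrary functions to other arguments too, so we prove impossibility in this wider setting.

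Let $\Omega$ be a set of uninterpreted function symbols of any arities, including zero. An *$\Omega$-term* may use these symbols with arbitrary nesting, also inside conditions.

**Definition 4.** A *second-order general solution* of $\phi(\bar x,\bar y)$ is a tuple $\bar t$ of $\Omega$-terms, in which $t_i$ contains no variables and only the parameters $y_k$ with $k\in S(x_i)$, such that:

(a) $\phi(\bar t,\bar y)$ holds for all $\bar y$ under every interpretation of $\Omega$;

(b) for every ground solution $\mu$, some interpretation makes $\bar t$ and $\mu(\bar x)$ the same function.

A most general solution yields a second-order general solution if we replace each variable $z$ by the application $z((y_k)_{k\in S(z)})$.

For a tuple $\bar a$, let $\bar a^{\,i}$ be the tuple obtained by deleting its $i$-th entry. For an $r$-graph $G$ on $[N]$, define $\chi_G:\mathbb R^r\to\mathbb R$ to be $-1$ on the increasing enumerations of edges and $r$ elsewhere. This function is given by a term. If $r\ge2$ and $G$ is simplex-free, then

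$$\sum_{i=1}^{r+1}\chi_G(\bar a^{\,i})\ge0\qquad\text{for all }\bar a\in\mathbb R^{r+1}, \tag{4}$$

because the summands cannot all be $-1$.

**Lemma 8.** *Let $r\ge2$. There are no $\Omega$-terms $t_1,\dots,t_{r+1}$, each with $r$ arguments, such that:*

*(a) $\sum_it_i(\bar a^{\,i})\ge0$ for all $\bar a\in\mathbb R^{r+1}$, under every interpretation;*

*(b) for every $N$ and every simplex-free $r$-graph $G$ on $[N]$, some interpretation makes all $t_i$ agree with $\chi_G$ on $[N]^r$.*

*Proof.* Suppose that such terms exist. We show that one fixed formula can then recover any $r$-ary relation from a bounded number of reals attached to each $(r-1)$-tuple. A counting argument rules this out.

Let $q\ge1$ bound the number of occurrences of symbols of $\Omega$ in each $t_i$. A *cell* is a symbol of $\Omega$ together with a tuple of real arguments. Fix an interpretation and evaluate all subterms of $t_i(\bar e)$, including both branches of each if-then-else. The $j$-th occurrence reads a cell $c_i^j(\bar e)$. Let $Q_i(\bar e)$ be the set of these cells. By induction on subterms, changing the interpretation outside $Q_i(\bar e)$ does not change $t_i(\bar e)$.

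**Step 1: A fixed formula.** A subset of $Q_i(\bar e)$, with values for its cells, can be coded by a real tuple $\bar w_i$ of fixed length. For each occurrence in $t_i$ we record a 0/1 marker, the arguments and the value. For $\bar a\in\mathbb R^r$, let $\theta(\bar a,\bar w_1,\dots,\bar w_r)$ say:

> Some interpretation gives the marked cells in $\bar w_1,\dots,\bar w_r$ their recorded values and makes $t_{r+1}(\bar a)<r$.

This is expressible in linear arithmetic. Replace each occurrence of a symbol of $\Omega$ in $t_{r+1}$ by an existentially quantified variable. Among these occurrences and the marked entries, require that equal symbols with equal arguments have equal values. After quantifier elimination, $\theta$ is a Boolean combination of sign conditions on $s$ affine functions, where $s$ depends only on the terms.

**Step 2: Encoding a relation.** Let $d\ge1$ and $R\subseteq[d]^r$. We will find reals $a_{i,\alpha}$ ($i\in[r]$, $\alpha\in[d]$) and codes $\bar w_{i,\bar\gamma}$ ($i\in[r]$, $\bar\gamma\in[d]^{r-1}$) such that, for all $\bar\alpha\in[d]^r$,

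$$\bar\alpha\in R\iff\theta\big(a_{1,\alpha_1},\dots,a_{r,\alpha_r},\ \bar w_{1,\bar\alpha^1},\dots,\bar w_{r,\bar\alpha^r}\big). \tag{5}$$

Define an $r$-graph $B$. Its vertices are the pairs $(i,\alpha)\in[r]\times[d]$ in lexicographic order, followed by $rq+1$ new *witnesses* for each $\bar\alpha\notin R$. Write $e(\bar\alpha)=\{(1,\alpha_1),\dots,(r,\alpha_r)\}$. The edges are:

- $e(\bar\alpha)$, for $\bar\alpha\in R$;
- $(e(\bar\alpha)\setminus\{(i,\alpha_i)\})\cup\{b\}$, for $\bar\alpha\notin R$, $i\in[r]$ and $b$ a witness for $\bar\alpha$.

No edge contains two witnesses, or two pairs with the same first entry. A simplex would therefore have the form $e(\bar\alpha)\cup\{b\}$ with $\bar\alpha\in R$. Each vertex of $e(\bar\alpha)$ would share an edge with $b$, so $b$ would be a witness for $\bar\alpha$, which is impossible. Thus $B$ is simplex-free.

Let $A$ have $r+1$ vertices and two edges, each consisting of the first $r-1$ vertices and one of the last two. It is simplex-free. Apply (NR) to $A$ and $B$ with $2^{rq^2}$ colours to obtain $G$, with vertex set $[N]$. Let $I$ be an interpretation for $G$ as in (b). Using $I$, colour each copy $(\bar e,b,b')$ of $A$, listed in increasing order, by

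$$\{(i,j,j')\mid i\in[r],\ c_i^j(\bar e,b)=c_i^{j'}(\bar e,b')\}.$$

Identify $B$ with a copy in which this colour is constant. Let $a_{i,\alpha}\in[N]$ be the vertex $(i,\alpha)$.

**Step 3: Kernels.** Fix $i\in[r]$ and $\bar\gamma\in[d]^{r-1}$. Let $\bar e$ be the increasing tuple of the vertices that $\bar\gamma$ selects from the parts $\{i'\}\times[d]$ with $i'\ne i$. Let $b_1<\dots<b_k$ be the witnesses that form an edge with $\bar e$. Each $(\bar e,b_u,b_v)$ with $u<v$ is a copy of $A$ in $B$.

We claim that a cell lying in two of the sets $Q_i(\bar e,b_u)$ lies in all of them. Suppose that $c=c_i^j(\bar e,b_l)=c_i^{j'}(\bar e,b_{l'})$ with $l<l'$. Since the colour is constant, $c_i^j(\bar e,b_u)=c_i^{j'}(\bar e,b_k)$ for every $u<k$. Taking $u=l$ shows that this cell is $c$. This proves the claim.

Call the intersection of these $k$ sets the *kernel* $K_{i,\bar\gamma}$, taken to be empty if $k=0$. Let $\bar w_{i,\bar\gamma}$ code its cells with their values under $I$.

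**Step 4: Proof of (5).** Put $\bar a=(a_{1,\alpha_1},\dots,a_{r,\alpha_r})$. If $\bar\alpha\in R$, then $t_{r+1}(\bar a)=-1$ under $I$, so $\theta$ holds.

Let $\bar\alpha\notin R$, and suppose that an interpretation $I'$ witnesses $\theta$. Let $I''$ agree with $I'$ on the cells that $t_{r+1}(\bar a)$ reads under $I'$, and with $I$ elsewhere. Then $t_{r+1}(\bar a)<r$ under $I''$.

The interpretations $I''$ and $I$ differ on at most $q$ cells, none of which lies in any kernel $K_{i,\bar\alpha^i}$. By Step 3, for each $i\in[r]$, each such cell lies in $Q_i(\bar a^{\,i},b)$ for at most one witness $b$ for $\bar\alpha$. There are $rq+1$ witnesses, so for one of them $I''$ and $I$ agree on all $r$ sets $Q_i(\bar a^{\,i},b)$. For this $b$, under $I''$,

$$\sum_{i=1}^rt_i(\bar a^{\,i},b)+t_{r+1}(\bar a)<-r+r=0.$$

This contradicts (a), and (5) follows.

**Step 5: Counting.** The reals and codes in (5) form one point of $\mathbb R^D$, where $D=O(d^{r-1})$. By (5), $R$ is determined by the signs at this point of $M=sd^r$ affine functions, and these functions do not depend on $R$. Any $M$ affine functions on $\mathbb R^D$ have at most $(2M+1)^D$ sign vectors. Hence

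$$2^{d^r}\le(2sd^r+1)^{O(d^{r-1})},$$

which is false for large $d$. □

Counting arguments like Step 5 are standard in the study of $n$-dependence [10].

**Theorem 9.** *Let $\mathcal H$ not be α-acyclic, and let $x_S$ have scope $S$. Then $\sum_{S\in\mathcal H}x_S\ge0$ has no second-order general solution. In particular, it has no most general solution.*

*Proof.* Take $W$ as in (H1). We define $r$ and a map $\pi:W\to[r+1]$.

- If the maximal sets $S\cap W$ are all $(|W|-1)$-subsets of $W$, put $r=|W|-1$ and let $\pi$ be a bijection.
- Otherwise they form a cycle $k_1,\dots,k_l$ with $l\ge4$. Put $r=2$, $\pi(k_1)=1$, $\pi(k_2)=2$ and $\pi(k_j)=3$ for $j\ge3$. For $3\le j<l$, choose $P_j\in\mathcal H$ with $P_j\cap W=\{k_j,k_{j+1}\}$.

In both cases no set $\pi(S\cap W)$ is all of $[r+1]$. Moreover, for each $i\in[r+1]$ we can choose $S_i\in\mathcal H$ such that $\pi$ maps $S_i\cap W$ bijectively onto $[r+1]\setminus\{i\}$. All chosen sets are distinct.

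For a simplex-free $r$-graph $G$, define $\mu_G$ as follows. It maps $x_{S_i}$ to $\chi_G$ applied to the parameters indexed by $S_i\cap W$, ordered by $\pi$. In the cycle case it maps $x_{P_j}$ to $\mathsf{if}\ y_{k_j}\approx y_{k_{j+1}}\ \mathsf{then}\ 0\ \mathsf{else}\ 3$. All other unknowns are mapped to $0$.

This is a ground solution. If all $\mu_G(x_{P_j})$ vanish, we use (4). Otherwise the sum is at least $3-3=0$.

Suppose that there is a second-order general solution. Substitute $a_{\pi(k)}$ for $y_k$ if $k\in W$, and $0$ for the other parameters. Each resulting term omits some $a_i$. Assign it to one such index $i$, with the term for $x_{S_i}$ assigned to $i$. Let $t_i(\bar a^{\,i})$ be the sum of the terms assigned to $i$.

These terms satisfy (a) of Lemma 8. Under an interpretation that yields $\mu_G$, we have $t_i=\chi_G$, since all other summands vanish after the substitution. So they also satisfy (b), a contradiction. □

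**Corollary 10.** *Let $\mathcal H$ be a family of scopes.*

*(i) The problem $\sum_{S\in\mathcal H}x_S\ge0$ has a most general solution iff $\mathcal H$ is α-acyclic.*

*(ii) Every solvable conjunction of inequalities with scopes in $\mathcal H$ has a most general solution iff $\mathcal H$ is β-acyclic.*

*Both equivalences also hold for second-order general solutions.*

*Proof.* Combine Theorems 4, 7 and 9. If $\mathcal H$ is not β-acyclic, apply Theorem 9 to a subfamily that is not α-acyclic. □

*Remark 2.* Lemma 8 and Theorem 9 remain true if $\Omega$-terms may contain multiplication. In Step 1, use quantifier elimination for real closed fields. In Step 5, use that $M\ge D$ polynomials of degree at most $k$ in $D$ variables have at most $(CkM/D)^D$ sign vectors, for an absolute constant $C$ [19].

*Example 2.* Add an unknown $x_{123}$ of scope $\{1,2,3\}$ to (2). The inequality $x_{12}+x_{23}+x_{13}+x_{123}\ge0$ has a most general solution by Theorem 4. Its conjunction with $x_{123}\le0$ has none, since such a solution would restrict to a most general solution of (2). ■

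*Example 3.* There is no $\Omega$-term $t(u,v)$ whose interpretations are exactly the metrics on $\mathbb R$. Given such a term, put

$$t_1=t(3a_2+1,3a_3+2)-4,\quad t_2=t(3a_1,3a_3+2)-4,\quad t_3=8-t(3a_1,3a_2+1).$$

The triangle inequality gives (a) of Lemma 8 for $r=2$. For (b), let $G$ be a triangle-free graph on $[N]$. Prescribe the distances that make each $t_i$ equal to $\chi_G$ on $[N]^2$, and let all other distances between distinct points be $6$. All nonzero distances lie in $\{3,6,9\}$, and a triangle with sides $3,3,9$ would give a triangle in $G$. So this is a metric, and Lemma 8 gives a contradiction. ■

## 6 Chains and conditional solutions

### 6.1 The role of chains

We return to Definitions 1 and 2. The positive part of the next theorem iterates the construction of [21].

**Theorem 11.** *For problems with scopes in a family $\mathcal H$, the following are equivalent.*

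1. *$\mathcal H$ is a chain.*
2. *Every solvable problem has a most general solution.*
3. *Every solvable conjunction of literals has a most general solution.*
4. *Every solvable conjunction of inequalities has a reproductive solution.*
5. *Every conjunction of inequalities that has a conditional solution has a most general conditional solution.*

*For chains, the existence of solutions and of conditional solutions is decidable.*

*Proof.* Let $\mathcal H$ be a chain, and let $S$ be the largest scope of an unknown. Quantify the parameters $y_k$ with $k\notin S$ universally and eliminate them. This does not change the solutions. Then remove the unknowns of scope $S$ by Lemma 1, and repeat. This decides solvability and produces a reproductive solution if there is any solution. We obtain statements 2, 3 and 4. Applying the procedure to $\psi\to\phi$ gives statement 5.

Conversely, let $x_1,x_2$ have incomparable scopes $S_1,S_2\in\mathcal H$. We may assume that $1\in S_1\setminus S_2$ and $2\in S_2\setminus S_1$.

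*Failure of 4.* Suppose that $\sigma$ is a reproductive solution of $x_1\le x_2$. Then $x_2$ does not occur in $\sigma(x_1)$, and $x_1$ does not occur in $\sigma(x_2)$. Set all other variables to $0$. The solutions $x_1=x_2=1$ and $x_1=x_2=0$ show that $\sigma(x_1)=1$ when $x_1=1$, and that $\sigma(x_2)=0$ when $x_2=0$. So $\sigma(x_1)\le\sigma(x_2)$ fails at $x_1=1$, $x_2=0$.

For the remaining statements, set all parameters other than $y_1,y_2$ to $0$. Any substitution then has the form $\sigma(x_i)=g_i(y_i,\bar w,\bar v_i)$, where $\bar w$ lists the shared variables and $\bar v_1,\bar v_2$ are disjoint. The scopes of $\bar w$ contain neither $1$ nor $2$. So in a ground instance of $\sigma$, the tuple $\bar w$ takes a constant value $\bar c$. Let $E$ be any nonempty finite set of positive integers.

*Failure of 2 and 3.* Suppose that $\sigma$ is a most general solution of $x_1\not\approx x_2$. The terms

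$$\mathsf{if}\ y_1\in E\ \mathsf{then}\ y_1\ \mathsf{else}\ \min E,\qquad \mathsf{if}\ y_2\in E\ \mathsf{then}\ 0\ \mathsf{else}\ y_2$$

form a solution with ranges $E$ and $\mathbb R\setminus E$. For the corresponding $\bar c$, the ranges of $g_1(\cdot,\bar c,\cdot)$ and $g_2(\cdot,\bar c,\cdot)$ contain these two sets and are disjoint. So the first range is exactly $E$. One formula thus defines every such $E$ as $\bar c$ varies, contradicting Section 2.1.

*Failure of 5.* Let $\phi=(x_1\le x_2\wedge y_1\le y_2)$, so that $\psi=(y_1\le y_2)$. Suppose that $\sigma$ is a most general conditional solution. The function $f(a)=a-\operatorname{dist}(a,E)$ is nondecreasing and is given by a term. Hence $x_i\mapsto f(y_i)$ is a conditional solution, and it agrees with a ground instance of $\sigma$ under $\psi$. It then agrees with that instance everywhere, since each side omits one of $y_1,y_2$.

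For the corresponding $\bar c$, we have $g_1(a,\bar c,\bar v_1)\le g_2(a,\bar c,\bar v_2)$ for all $a,\bar v_1,\bar v_2$. Both sides attain the value $f(a)$. Therefore $f(a)=\sup_{\bar v_1}g_1(a,\bar c,\bar v_1)$. Since $E=\{a\mid f(a)=a\}$, one formula again defines every $E$, a contradiction. □

### 6.2 Undecidability of conditional solvability

For inequalities, passing from solutions to conditional solutions only replaces the parameter space by a polyhedron. Nevertheless, Theorem 2(i) fails completely. The proof turns the existence of a semilinear invariant (cf. [7]) into a convex constraint.

**Theorem 12.** *It is undecidable whether a conjunction of non-strict inequalities with six parameters and two unknowns, of scopes $\{1,2\}$ and $\{3,4\}$, has a conditional solution.*

*Proof.* Consider a deterministic two-counter machine with states $1,\dots,n$, started in state $1$ with both counters zero. Halting is undecidable [16]. Hence it is also undecidable whether the run visits only finitely many configurations: an unbounded run does not halt, and a bounded run can be simulated until it halts or repeats.

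**Step 1: Affine rules.** We use the maximum norm. For $\xi,\eta\in[0,1]$, write $(s;\xi,\eta)$ for the point $(2s+\xi,\eta)$ of $U=[0,2n+1]\times[0,1]$. Encode state $s$ with counters $i,j$ as $(s;2^{-i},2^{-j})$. A *rule* is an affine map $h$ with a closed box $D$ as its domain. We take the following rules.

- An increment of the first counter, from state $s$ to $s'$, gives $(s;\xi,\eta)\mapsto(s';\xi/2,\eta)$.
- A test-and-decrement gives $(s;1,\eta)\mapsto(s';1,\eta)$ for the zero branch, and $(s;\xi,\eta)\mapsto(s'';2\xi,\eta)$ on $\xi\le1/2$ for the other branch.
- Instructions for the second counter are treated symmetrically.
- For every $s\ge1$ we add $(s;\xi,\eta)\mapsto(0;\xi,0)$ and $(s;\xi,\eta)\mapsto(0;\eta,0)$.
- We add $(0;\xi,0)\mapsto(0;2\xi,0)$ on $\xi\le1/2$.

All rules are 2-Lipschitz. Let $Z$ be the closure of $u_0=(1;1,1)$ under the rules. It consists of the codes of the visited configurations, together with the points $(2^{-i},0)$ for which some counter reaches at least $i$. So $Z$ is finite iff the run is bounded. For each rule, every point of $Z$ lies in $D$ or at distance at least $1/2$ from $D$.

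**Step 2: Requirements.** For $f_1,f_2:\mathbb R^2\to\mathbb R$, consider the conditions

$$f_1=f_2\ge0\text{ on }U,\qquad f_1(u_0)\le0,\qquad f_1(\tfrac34,0)\ge\tfrac14,$$

$$f_2(h(u))\le2f_1(u)\quad\text{for every rule }(D,h)\text{ and every }u\in D. \tag{6}$$

The 1-Lipschitz function $f(u)=\min(1,\operatorname{dist}(u,Z))$ satisfies all of them, taken as both $f_1$ and $f_2$. Only the last condition needs an argument. It is clear if $f(u)\ge1/2$. Otherwise every $z\in Z$ with $\|u-z\|<1/2$ lies in $D$. Then $h(z)\in Z$ and $\|h(u)-h(z)\|\le2\|u-z\|$, and we take the infimum over $z$. If $Z$ is finite, $f$ is given by a term.

Suppose that $Z$ is infinite and that terms $f_1,f_2$ satisfy the conditions. The zero set of $f_1$ in $U$ contains $u_0$ and is closed under the rules. So it contains all points $(2^{-i},0)$. The function $\xi\mapsto f_1(\xi,0)$ is affine on some interval $(0,\varepsilon)$, and therefore vanishes there. The doubling rule then gives $f_1(3/4,0)=0$, a contradiction.

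Thus the conditions can be satisfied by terms iff $Z$ is finite.

**Step 3: One conjunction.** The conditions form a finite list of requirements

$$\ell_j(f_1(u),f_2(v))\ge0\quad\text{for all }(u,v)\in F_j\qquad(j=1,\dots,J).$$

Here each $F_j\subseteq U\times U$ is a nonempty rational polytope; for (6) it is the graph of $h$. Each $\ell_j$ is affine, and the absolute values of its two coefficients sum to at most $3$. Put

$$P=\operatorname{conv}\bigcup_j\big(F_j\times\{(j,j^2)\}\big)\subseteq\mathbb R^6,\qquad s_j=y_6-2jy_5+j^2,\qquad\Delta=2n+1.$$

A description of $P$ by non-strict inequalities is computable. Let

$$\phi=(\bar y\in P)\ \wedge\ \bigwedge_j\ \ell_j(x_1,x_2)+3\Delta s_j\ge0.$$

Write $\bar y\in P$ as a convex combination $\sum_i\lambda_ip_i$ with $p_i\in F_i\times\{(i,i^2)\}$. Then

$$s_j=\sum_i\lambda_i(i-j)^2\ge1-\lambda_j.$$

The first four coordinates of $\bar y$ are within $\Delta(1-\lambda_j)$ of those of $p_j$. Since $f$ is 1-Lipschitz and meets the requirements,

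$$\ell_j\big(f(y_1,y_2),f(y_3,y_4)\big)\ge-3\Delta(1-\lambda_j)\ge-3\Delta s_j.$$

So $\exists\bar x\,\phi$ is equivalent to $\bar y\in P$, whether or not $Z$ is finite. If $Z$ is finite, $f$ gives a conditional solution.

Conversely, $s_j$ vanishes on $F_j\times\{(j,j^2)\}$. So any ground conditional solution meets all requirements, and $Z$ is finite by Step 2. Hence $\phi$ has a conditional solution iff the run is bounded. □

*Remark 3.* Every instance in this proof is satisfied on $P$ by Lipschitz functions with the prescribed dependencies. The undecidable question is whether terms suffice.

## 7 Conclusion

For linear real arithmetic with if-then-else terms, the families of scopes that guarantee most general solutions for solvable problems are as follows.

| Problems | Families of scopes |
|---|---|
| Conjunctions of linear equations | all |
| The inequality $\sum_{S\in\mathcal H}x_S\ge0$ | α-acyclic |
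| Conjunctions of inequalities | β-acyclic |
| Conjunctions of literals, or arbitrary quantifier-free formulae | chains |
| Conjunctions of inequalities, with conditional solutions | chains |

The first three rows also hold for second-order general solutions. The negative parts of the last two rows are proved only for the substitutions of Definition 1.

The classification concerns families of scopes. We do not know whether one can decide if an individual conjunction with a cyclic pattern has a most general solution. Also, the construction in Theorem 7 alternates elimination with the introduction of new unknowns, and we have not shown that its output has elementary size.
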